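# Exact Steering of Gaussian Mixtures with K Affine Laws: The Optimal Rate of Convergence to the Global Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon steering between Gaussian mixtures with nondegenerate components, for a controllable, noise-free, discrete-time linear system with quadratic cost. The linear program of Balci and Bakolas finds the best policy that moves whole components by affine laws, but this policy is in general not globally optimal. We keep its architecture, a single state-dependent random choice among finitely many affine laws, and allow arbitrary selection probabilities. We prove that $K$ laws can reach the target mixture exactly, at a cost within $CK^{-4/d}$ of the optimum over all policies. Here $d$ is at most the state dimension, and $C$ depends on the problem data. No separation or common covariance is assumed. For every such system with $d\ge1$, the exponent $4/d$ is optimal in the worst case over mixtures. The laws that attain this rate are built from the optimal transport map. We also give a linear program with closed-form data that yields exact steering at the slower rate $K^{-2/d}\log K$.

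## I. Introduction

This paper concerns policies that carry the state of a discrete-time linear system from one Gaussian mixture model (GMM) to another in finite time. Balci and Bakolas [1] proposed to draw one affine control law at random, with probabilities that depend on the initial state. Their main result [1, Theorem 1] is that a small linear program (LP) gives the best such policy when each law maps an initial component onto a target component.

This policy stores finitely many gains and meets the terminal constraint exactly. However, its cost can exceed the true optimum by an arbitrarily large factor (Section V), and the optimal policy is in general nonlinear. We ask how closely $K$ affine laws can approach the optimum while the terminal constraint remains exact.

*Literature Review:* The LP of [1] is the control counterpart of the mixture Wasserstein distance [2], [3]. Delon and Desolneux [3] bound its excess over the Wasserstein distance by the traces of the component covariances, a quantity that is fixed once the mixtures are given. The component-wise method has been extended to constraints [4], [5], to previewed noise [6], and to Schrödinger bridges [7], [8]. The Markov policy of [7] has the same steering cost as that of [1].

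Huang [9] shows that, in the small-noise limit, component-wise bridges are optimal only when one affine map matches all the components. That work also constructs a feasible coupling whose error vanishes at large separation. For fixed mixtures, it approximates the entropic optimal value from below at the rate $K^{-1/d}\log^2K$, using processes that need not reach the target.

Discretizations [10] and moment relaxations [11] address the unrestricted transport problem, but they replace or relax the marginals. We know of no earlier rate of convergence to the global optimum for exactly feasible policies with finitely many affine laws. One obstacle is that approximating the optimal map changes the terminal law. Another is regularity. Global derivative bounds are known for the map from a Gaussian to a compact mixture of its translates [12], but we need to treat arbitrary covariances.

*Main Contributions:* Firstly, we prove an integral bound on the third derivatives of the optimal transport potential between any two nondegenerate GMMs. Secondly, we show that Lipschitz densities on a cube can be coupled exactly by a bounded number of affine maps. This gives explicit LPs whose policies are exactly feasible and converge to the global optimum (Theorem 1). Thirdly, we prove our main result, the rate $K^{-4/d}$ without logarithmic loss (Theorem 2). It is an existence theorem, since the construction uses the optimal map. Finally, we prove a matching worst-case lower bound (Theorem 3).

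## II. Problem Formulation

**Notation:** We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\mathbb B_a$ for the closed ball of radius $a$ about the origin, $|E|$ for the volume of a set, and $S_\#\rho$ for the image of a measure. Measures are identified with their densities. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$. Positive constants $c,C$ may change from line to line. They may depend on the problem data, but never on $K$ or on the refinement parameters $q,\varepsilon$. We write $a\asymp b$ if $ca\le b\le Ca$.

**Problem Setup and Formulation:** As in [1], consider
$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,$$
with the cost
$$J=\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2,\qquad R_k\succ0,\ Q_k\succeq0 .$$

**Problem 1 (GMM Density Steering).** Let $x_0\sim\sum_{i=1}^{r}p_i^0\mathcal N(\mu_i^0,\Sigma_i^0)$. Minimize $\mathbb E[J]$ over all causal randomized policies subject to $x_N\sim\sum_{j=1}^{t}p_j^f\mathcal N(\mu_j^f,\Sigma_j^f)$. All weights are positive and all covariances are positive definite.

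A policy is *feasible* if it meets the terminal constraint exactly, and $J^\star$ denotes the optimal value. Restricting to randomized Markov policies does not change $J^\star$. Indeed, drawing $u_k$ from its conditional law given $x_k$ preserves the law of every pair $(x_k,u_k)$.

Let $\Pi_K$ consist of the policies that draw one index $\ell\in\{1,\dots,K\}$ with measurable probabilities $\gamma_\ell(x_0)$ and then apply
$$u_k=L_k^\ell x_0+\bar u_k^\ell,\qquad k=0,\dots,N-1 .$$
Let $J_K$ be the infimum of $\mathbb E[J]$ over the feasible policies in $\Pi_K$. The policies of [1] belong to $\Pi_{rt}$, so the value $J_{\rm LP}$ of their LP satisfies $J^\star\le J_{rt}\le J_{\rm LP}$.

The following assumption of [1] is in force throughout.

**Assumption 1.** The controllability Gramian over the horizon $N$ is nonsingular.

## III. Optimal Steering over All Policies

### A. Reduction to Optimal Transport

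Given the endpoints $(x_0,x_N)$, minimizing $J$ is a feasible, strictly convex quadratic program. Its solution $U^\star(x_0,x_N)$ is affine in the endpoints, and its value is a quadratic polynomial in them. Write the cross term of this polynomial as $-x_0^{\mathrm T}Mx_N$, and let
$$d=\operatorname{rank}M\le n,\qquad M=P_0^{\mathrm T}P_1,\qquad P_0,P_1\in\mathbb R^{d\times n}.$$
For example, $d=n$ if every $Q_k$ vanishes and every $A_k$ is invertible. If $d=0$, all endpoint couplings have the same minimal cost and $J_{\rm LP}=J^\star$. **We assume $d\ge1$ from now on.**

Let $\rho_0=e^{-V}$ and $\rho_1=e^{-W}$ be the images of the initial and target mixtures under $P_0$ and $P_1$. They are nondegenerate GMMs on $\mathbb R^d$, and direct differentiation gives
$$|\nabla^kV(x)|+|\nabla^kW(x)|\le C_k\langle x\rangle^k,\qquad k\ge1.\tag{1}$$

Let $T=\nabla\varphi$, with $\varphi$ convex, be the Brenier map from $\rho_0$ to $\rho_1$. Between smooth positive densities on $\mathbb R^d$, this map is a smooth diffeomorphism [13, Corollary 5]. Its inverse is $\nabla\varphi^*$, where $\varphi^*$ is the convex conjugate. Put
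$$H=\nabla^2\varphi,\qquad \Lambda=\operatorname{tr}H+\operatorname{tr}H^{-1}\ge2,\qquad D(x,y)=\varphi(x)+\varphi^*(y)-x^{\mathrm T}y\ge0 .$$
Then $D(x,Tx)=0$ and
$$\log\det H=W\circ T-V.\tag{2}$$

**Lemma 1.** *We have $\langle Tx\rangle\asymp\langle x\rangle$, and $\int\langle x\rangle^k\Lambda\,d\rho_0<\infty$ for every $k$.*

*Proof.* Suppose $Tx\neq0$, and let $z$ lie in the unit ball about $x+2Tx/|Tx|$. Monotonicity gives $(Tz)^{\mathrm T}(z-x)\ge(Tx)^{\mathrm T}(z-x)\ge|Tx|$, so $|Tz|\ge|Tx|/3$. Comparing the masses of the ball and its image yields $e^{-C\langle x\rangle^2}\le Ce^{-c|Tx|^2}$. Thus $|Tx|\le C\langle x\rangle$.

The divergence theorem now gives $\int_{\mathbb B_a}\operatorname{tr}H\le Ca^d$ for $a\ge1$. Summing over shells against the Gaussian decay of $\rho_0$ handles $\operatorname{tr}H$. The same arguments for $T^{-1}$ give the remaining claims. ∎

In particular, $\varphi$, $\varphi^*$ and $D$ grow at most quadratically. The next statement is the standard reduction to optimal transport (see [10]), together with a count of affine laws. Call a measure on $\mathbb R^d\times\mathbb R^d$ *$K$-affine* if it is concentrated on the graphs of at most $K$ invertible affine maps.

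**Proposition 1.** *Every feasible policy satisfies $\mathbb E[J]\ge J^\star+\mathbb E[D(P_0x_0,P_1x_N)]$. Conversely, a $K$-affine coupling $\pi$ of $\rho_0$ and $\rho_1$ yields a feasible policy in $\Pi_{rtK}$ with cost $J^\star+\int D\,d\pi$.*

*Proof.* The minimal cost between given endpoints equals $D(P_0x_0,P_1x_N)$ plus a function of $x_0$ plus a function of $x_N$. The last two terms have the same total mean $J_0$ under every feasible policy. This proves the inequality with $J_0$ in place of $J^\star$.

By Gaussian conditioning, there is an affine bijection $F_i:\mathbb R^d\times\mathbb R^{n-d}\to\mathbb R^n$ with $P_0F_i(x,g)=x$ that maps the product of the $i$th component of $\rho_0$ and $\mathcal N(0,I_{n-d})$ to $\mathcal N(\mu_i^0,\Sigma_i^0)$. Define $F_j'$ likewise for the target.

Given any coupling $\pi$, draw $(x,y)\sim\pi$. Draw $i$ from its posterior given $x$, draw $j$ from its posterior given $y$, and draw an independent standard Gaussian $g$. Then $x_0=F_i(x,g)$ and $x_N=F_j'(y,g)$ have the required laws. The policy that samples $x_N$ given $x_0$ and applies $U^\star(x_0,x_N)$ has cost $J_0+\int D\,d\pi$.

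Taking $y=Tx$ shows that $J_0=J^\star$. If $\pi$ is $K$-affine, then $x_N$, and hence $U^\star$, is one of $rtK$ affine functions of $x_0$. ∎

### B. Regularity of the Optimal Map

At a point $x$, choose orthonormal coordinates with $H(x)=\operatorname{diag}(h_1,\dots,h_d)$, and set
$$\theta_{ijk}=\frac{\varphi_{ijk}}{\sqrt{h_ih_jh_k}},\qquad \Theta(x)^2=\sum_{i,j,k}\theta_{ijk}^2 .$$
Thus $\Theta$ is the norm of $\nabla^3\varphi$ in the metric $H$. The operator $\mathcal L$ below, and the method of integrating the twice differentiated equation (2), are taken from Kolesnikov's work on log-concave targets [14]. Our choice of $F$ allows us to dispense with log-concavity.

**Proposition 2.** *For every $k$, $\int\langle x\rangle^k\Theta^2\,d\rho_0<\infty$.*

*Proof.* Let $\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\nabla W(T)^{\mathrm T}\nabla f$. The cofactor matrix of $H$ is divergence free, so (2) gives $\mathcal Lf=e^V\operatorname{div}(e^{-V}H^{-1}\nabla f)$. Differentiating (2) once and twice gives, in the coordinates above,
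$$\sum_i\theta_{iik}=\sqrt{h_k}\,W_k-\frac{V_k}{\sqrt{h_k}},\qquad \frac{\mathcal LH_{ii}}{h_i}=\sum_{j,k}\theta_{ijk}^2+h_iW_{ii}-\frac{V_{ii}}{h_i},\tag{3}$$
where the derivatives of $W$ are evaluated at $Tx$.

Let $F=\log\det(H\otimes I+I\otimes H)$, which does not depend on the orthonormal coordinates. Put $\omega_{il}=h_i/(h_i+h_l)$, so that $\omega_{il}+\omega_{li}=1$. The formulas for the first two derivatives of $\log\det$ give $h_k^{-1/2}\partial_kF=2\sum_{i,l}\omega_{il}\theta_{iik}$ and
$$\mathcal LF=2\sum_{i,l}\omega_{il}\frac{\mathcal LH_{ii}}{h_i}-\sum_{i,l,k}(\omega_{il}\theta_{iik}+\omega_{li}\theta_{llk})^2-2\sum_{k,l}\sum_{i\ne j}\omega_{il}\omega_{jl}\theta_{ijk}^2 .$$

Insert (3). By convexity of the square, the middle sum is at most $2\sum_{i,l,k}\omega_{il}\theta_{iik}^2$, which is the contribution of the terms $j=i$ to the first sum. For $i\ne j$, the coefficient of $\theta_{ijk}^2$ is $2\sum_l\omega_{il}\omega_{lj}\ge2\omega_{ij}$, as one sees by keeping $l\in\{i,j\}$. Symmetrizing in $i,j$ and using (1) and Lemma 1, we obtain
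$$\mathcal LF\ge\sum_k\sum_{i\ne j}\theta_{ijk}^2-C\langle x\rangle^2\Lambda .$$

By symmetry of $\theta$, this sum controls every entry except the $\theta_{kkk}$. These are then controlled by the first identity in (3). Hence
$$\Theta^2\le C\,\mathcal LF+C\langle x\rangle^2\Lambda,\qquad |H^{-1/2}\nabla F|\le C\Theta .$$
Multiply the first inequality by $\zeta^2$, with $\zeta$ smooth and compactly supported, and integrate by parts. The term with $\mathcal LF$ contributes at most $C\int|\zeta||\nabla\zeta|\Lambda^{1/2}\Theta\,d\rho_0$. Young's inequality gives
$$\int\zeta^2\Theta^2\,d\rho_0\le C\int\big(|\nabla\zeta|^2+\zeta^2\langle x\rangle^2\big)\Lambda\,d\rho_0 .$$
Take for $\zeta$ cutoffs of $\langle x\rangle^{k/2}$ and apply Lemma 1. ∎

We next measure how close $T$ is to an affine map at a small scale. For $0<\varepsilon\le1$, put
$$s(x)=\varepsilon\langle x\rangle^6,\quad G_x=s(x)H(x)^{-1/2},\quad G_x'=s(x)H(x)^{1/2},\quad b(x)=s(x)\langle x\rangle\Lambda(x)^{1/2}.$$
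The *chart at $x$* assigns the coordinate $\xi$ to the source point $x+G_x\xi$, and the coordinate $\eta$ to the target point $Tx+G_x'\eta$. In this chart $T$ becomes $\nabla\Psi_x$, where
$$\Psi_x(\xi)=s(x)^{-2}\big[\varphi(x+G_x\xi)-\varphi(x)-(Tx)^{\mathrm T}G_x\xi\big].$$
Likewise, $D$ becomes $s(x)^2[\Psi_x(\xi)+\Psi_x^*(\eta)-\xi^{\mathrm T}\eta]$.

We have $\|G_x\|,\|G_x'\|\le b(x)/\langle x\rangle$. So when $b(x)\le1$, the functions $\tilde V(\xi)=V(x+G_x\xi)-V(x)$ and $\tilde W(\eta)=W(Tx+G'_x\eta)-W(Tx)$ satisfy
$$\|\tilde V\|_{C^k(\mathbb B_8)}+\|\tilde W\|_{C^k(\mathbb B_8)}\le C_kb(x),\qquad \log\det\nabla^2\Psi_x=\tilde W(\nabla\Psi_x)-\tilde V.\tag{4}$$
Define the positive continuous function
$$\delta(x)=\min\Big\{1,\ b(x)+\big\|\Psi_x-\tfrac12|\xi|^2\big\|_{C^5(\mathbb B_1)}\Big\}.$$

**Proposition 3.** $\int s^2\delta^2\,d\rho_0\le C\varepsilon^4$.

*Proof.* Lemma 1 gives $\int s^2b^2d\rho_0\le C\varepsilon^4$, so we may restrict to the set $\{b\le1\}$. For $\xi\in\mathbb B_8$, let
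$$e_x(\xi)=\min\Big\{1,\ \max_{0\le\tau\le1}\|\nabla^2\Psi_x(\tau\xi)-I\|\Big\}.$$

*Step 1: $e_x$ is small on average.* Put $z_\tau=x+\tau G_x\xi$. Let $\bar\tau\le1$ be maximal such that $\frac12H(x)\preceq H(z_\tau)\preceq2H(x)$ on $[0,\bar\tau]$. On this interval, for every $v\ne0$,
$$\Big|\frac{d}{d\tau}\log v^{\mathrm T}H(z_\tau)v\Big|\le\Theta(z_\tau)\,|H(z_\tau)^{1/2}G_x\xi|\le12\,s(x)\Theta(z_\tau).$$
Let $I_0$ be the integral of the right side over $[0,\bar\tau]$. If $I_0<\log2$, then $\bar\tau=1$ and $e_x(\xi)\le2I_0$. Otherwise this last bound is trivial. Therefore
$$e_x(\xi)^2\le Cs(x)^2\int_0^1\mathbf 1_{\{\tau\le\bar\tau\}}\Theta(z_\tau)^2d\tau .$$

For fixed $x$ and $\tau$, substitute $z=z_\tau$, so that $d\xi=dz/(\tau^d\det G_x)$. On $\{\tau\le\bar\tau\}$, the values of $s$, $\rho_0$ and $\det G$ at $x$ are comparable to those at $z$. Moreover $x\in z+C\tau G_z\mathbb B_1$, a set of volume $C\tau^d\det G_z$. Integrating first in $x$ and using Proposition 2, we get
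$$\int_{\{b\le1\}}s^2\|e_x\|_{L^2(\mathbb B_8)}^2d\rho_0\le C\int s^4\Theta^2d\rho_0\le C\varepsilon^4 .$$

*Step 2: $\delta(x)\le Ca$, where $a=b(x)+\|e_x\|_{L^2(\mathbb B_8)}$.* This step follows the usual scheme of partial regularity theory [15]. Since $\delta\le1$, we may assume that $a$ is below a small constant.

Let $w=\Psi_x-\frac12|\xi|^2$. Taylor's formula gives $|w|\le32e_x$ wherever $e_x<1$, so $w\to0$ in measure on $\mathbb B_8$ as $a\to0$. Differentiable convex functions that converge almost everywhere to $\frac12|\xi|^2$ converge locally uniformly, together with their gradients [16, Theorems 10.8 and 25.7]. Arguing by subsequences, we get $|w|,|\nabla w|\le\frac1{10}$ on $\mathbb B_7$ for small $a$. It follows that $|w|\le32e_x$ on all of $\mathbb B_7$, that $\frac12\le\det\nabla^2\Psi_x\le2$ there by (4), and that
$$\mathbb B_{3.4}\subset\{\Psi_x<6\}\subset\mathbb B_4,\qquad \mathbb B_5\subset\{\Psi_x<18\}\subset\mathbb B_7 .$$

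We use Caffarelli's interior estimates [17, Chapter 4] for a convex solution of $\det\nabla^2\Psi=f\in[\frac12,2]$ on a sublevel set that lies between two fixed balls. They give interior $C^{1,\alpha}$ bounds for some $\alpha>0$, and interior $C^{2,\alpha}$ bounds when $f$ is bounded in $C^\alpha$. Apply the first on $\{\Psi_x<18\}$. By (4), the second then applies on $\{\Psi_x<6\}$. So (4) is uniformly elliptic on $\mathbb B_3$, and Schauder estimates bound all derivatives of $\Psi_x$ on $\mathbb B_2$, uniformly in $x$ and $\varepsilon$.

Finally, $w$ solves the linear equation
$$\operatorname{tr}\Big(\int_0^1(I+\tau\nabla^2w)^{-1}d\tau\ \nabla^2w\Big)=\tilde W(\nabla\Psi_x)-\tilde V .$$
On $\mathbb B_2$, its coefficients are uniformly elliptic and uniformly smooth, and its right side is $O(b(x))$ in $C^4$. Interior linear estimates [18] give $\|w\|_{C^5(\mathbb B_1)}\le C(\|w\|_{L^2(\mathbb B_2)}+b(x))\le Ca$. Together with Step 1, this proves the claim. ∎

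## IV. Reduction to Finitely Many Affine Laws

We first construct exact local couplings. We then assemble them on a fixed grid, which gives an explicit LP, and on cells adapted to $\varphi$, which gives the optimal rate.

### A. Exact Local Couplings

The reverse of a $K$-affine coupling is $K$-affine. Composing a $K$-affine and a $K'$-affine coupling along a common marginal gives a $KK'$-affine coupling.

Call a nonzero measure *$L$-tame* if it is an invertible affine image of a density $f$ on $[0,1]^d$ with $\operatorname{Lip}(f)\le L\int f$. The next proof uses the classical solution of a coboundary equation for an expanding map.

**Lemma 2.** *Any two $L$-tame measures of equal mass have a $C(d,L)$-affine coupling.*

*Proof.* It suffices to couple an $L$-Lipschitz probability density $f$ on $[0,1]^d$ to the uniform density. Fix an integer $\ell\ge2+4\sqrt dL$. The map $x\mapsto\ell x\bmod1$ has $\ell^d$ affine branches and acts on densities by
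$$\mathcal Pf(y)=\ell^{-d}\sum_{z\in\{0,\dots,\ell-1\}^d}f\big((y+z)/\ell\big).$$
This operator preserves integrals and constants, and it divides Lipschitz constants by $\ell$. Thus $|\mathcal P^k(f-1)|\le\sqrt dL\ell^{-k}$. The function $w=\frac14+\sum_{k\ge1}\mathcal P^k(f-1)$ therefore satisfies
$$0\le w\le\tfrac12\le\mathcal Pf,\qquad w-\mathcal Pw=\mathcal Pf-1 .$$
Apply the map once, and then apply it again with probability $w/\mathcal Pf$, evaluated at the current point. The final density is $\mathcal Pf-w+\mathcal Pw=1$, and at most $\ell^d+\ell^{2d}$ affine maps occur. ∎

For a map close to the identity, randomized rounding of the displacement gives a coupling that also stays close to the map.

**Lemma 3.** *Let $f$ be a probability density supported in $\mathbb B_{1/4}$ with $\|f\|_{C^3}\le L$. Let $S=\mathrm{id}+v$ with $\|v\|_{C^4(\mathbb B_1)}\le\delta$, where $\delta>0$ is below a constant that depends only on $d$. Then $f$ and $S_\#f$ have a $C$-affine coupling on $\mathbb B_{1/2}\times\mathbb B_{1/2}$ with $\mathbb E|\eta-S\xi|^2\le C\delta^2$, where $C=C(d,L)$.*

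*Proof.* For $\sigma\in\{\pm1\}^d$, move $\xi$ to $\xi+\delta\sigma$ with probability $p_\sigma(\xi)=\prod_i\frac12(1+\sigma_iv_i(\xi)/\delta)$. The mean displacement is $v(\xi)$, and each $p_\sigma f$ is bounded in $C^3$. By Taylor's formula, the resulting density is
$$\tilde g=\sum_\sigma(p_\sigma f)(\cdot-\delta\sigma)=f-\operatorname{div}(fv)+O(\delta^2)\quad\text{in }C^1 .$$

By the change of variables formula, the densities $g_\tau=(\mathrm{id}+\tau v/\delta)_\#f$, $0\le\tau\le\delta$, are bounded in $C^3$ jointly in $\tau$ and the space variable. Their $\tau$-derivative at $0$ is $-\operatorname{div}(fv)/\delta$. So $g=S_\#f$ has the same expansion as $\tilde g$, and $\|g-\tilde g\|_{C^1}\le C\delta^2$.

Leave the common part $(1-\delta^2)\min(g,\tilde g)$ in place. The remainders of $\tilde g$ and $g$ are
$$\delta^2\tilde g+(1-\delta^2)(\tilde g-g)_+\qquad\text{and}\qquad\delta^2g+(1-\delta^2)(g-\tilde g)_+ .$$
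They are supported in $\mathbb B_{1/2}$, are $C\delta^2$-Lipschitz, and have equal mass between $\delta^2$ and $C\delta^2$. Hence they are $C$-tame, and we couple them by Lemma 2. This second move has probability at most $C\delta^2$. When it does not occur, $|\eta-S\xi|\le2\sqrt d\,\delta$. ∎

### B. Reduction to LP

Fix invertible affine maps $S_i$ and $S_j'$ that send $\mathcal N(0,I_d)$ to the components of $\rho_0$ and $\rho_1$. For a function $\omega:\mathbb R^d\to[0,1]$, define the $rt$-affine measure
$$\pi^\omega=\sum_{i,j}p_i^0p_j^f\,(S_i,S_j')_\#\big(\omega\,\mathcal N(0,I_d)\big).\tag{5}$$
It is a component-wise coupling as in [1], and we use it only for the tails.

For an integer $q\ge2$, let $a=4\sqrt{\log q}$ and cut $[-a,a]^d$ into $q^d$ cubes of side $h=2a/q$. For a pair $\alpha=(i,\text{cube})$, let the *piece* $\alpha$ be $p_i^0$ times the image under $S_i$ of the standard Gaussian restricted to the cube. Denote its mass by $w_\alpha$ and its mean by $\bar x_\alpha$. Define $w'_\beta$ and $\bar y_\beta$ likewise for the target. These numbers have closed forms in the one-dimensional Gaussian density and distribution function. Consider the LP
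$$\max_{\lambda\ge0}\ \sum_{\alpha,\beta}\lambda_{\alpha\beta}\,\bar x_\alpha^{\mathrm T}\bar y_\beta\qquad\text{s.t.}\qquad\sum_\beta\lambda_{\alpha\beta}=w_\alpha,\quad\sum_\alpha\lambda_{\alpha\beta}=w'_\beta .\tag{6}$$

**Theorem 1.** *A basic optimal solution of (6) yields a feasible policy with at most $Cq^d$ affine laws and cost at most $J^\star+Cq^{-2}\log q$.*

*Proof.* We use a block approximation as in [19], with Lemma 2 in place of product couplings.

Since $ah$ is bounded, the pieces are $C$-tame and have densities comparable to constants on their supports. Let $\pi_{\alpha\beta}$ couple the normalized pieces as in Lemma 2, and let $\omega$ be the indicator of the complement of $[-a,a]^d$. Then $\pi=\pi^\omega+\sum\lambda_{\alpha\beta}\pi_{\alpha\beta}$ couples $\rho_0$ and $\rho_1$. It is $Cq^d$-affine, because a basic solution has at most $(r+t)q^d$ nonzero entries.

The pieces have diameter $O(h)$, and $\pi^\omega$ has mass at most $2dq^{-8}$. By the Cauchy–Schwarz inequality, $\int x^{\mathrm T}y\,d\pi$ is at least the value of (6) minus $C(h^2+q^{-4})$.

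To bound this value from below, extend the grid to all of $\mathbb R^d$. Let $X\sim\rho_0$ and $Y=TX$. Draw $\alpha$ from its posterior given $X$, and $\beta$ from its posterior given $Y$. Then
$$X^{\mathrm T}Y-\bar x_\alpha^{\mathrm T}\bar y_\beta=(X-\bar x_\alpha)^{\mathrm T}Y+X^{\mathrm T}(Y-\bar y_\beta)-(X-\bar x_\alpha)^{\mathrm T}(Y-\bar y_\beta).$$
The last term is $O(h^2)$. Given $\alpha$, the vector $X-\bar x_\alpha$ has mean zero. So for $\alpha$ in the original grid, the $L^1$ Poincaré inequality on the piece gives
$$\mathbb E[(X-\bar x_\alpha)^{\mathrm T}TX\mid\alpha]\le Ch\inf_{y}\mathbb E[|TX-y|\mid\alpha]\le Ch^2\,\mathbb E[\Lambda(X)\mid\alpha].$$
The other labels contribute $O(q^{-4})$ by Cauchy–Schwarz, and the middle term is treated symmetrically. By Lemma 1, $\mathbb E[\bar x_\alpha^{\mathrm T}\bar y_\beta]\ge\mathbb E[X^{\mathrm T}Y]-Ch^2$.

Restrict the law of $(\alpha,\beta)$ to the original grids, and add mass $O(q^{-8})$ to make it feasible for (6). This changes the objective by $O(q^{-4})$. Hence $\int D\,d\pi=\mathbb E[X^{\mathrm T}Y]-\int x^{\mathrm T}y\,d\pi\le Ch^2$, and Proposition 1 applies. ∎

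### C. The Optimal Rate

To double the exponent, we adapt the cells to $\varphi$. For a constant $\kappa\in(0,1]$, let
$$\Delta_x(v)=\varphi(x+v)+\varphi(x-v)-2\varphi(x),$$
$$\mathcal M_x=\{v:\ |v|\le1/\langle x\rangle,\ \Delta_x(v)\le\kappa^2s(x)^2\}.$$
These symmetric convex bodies are versions of the Macbeath regions used in polytope approximation [20]. The covering below is Hörmander's construction for slowly varying metrics [21, Section 1.4]. The count uses Minty's change of variables and Carlier's refinement of the Fenchel–Young inequality [22]. Put $R=\varepsilon^{-1/6}$.

**Lemma 4.** *There is a locally finite cover of $\mathbb R^d$ by closed ellipsoids $E_\alpha$, called cells, and a smooth partition of unity $\chi_\alpha$ supported in them, with the following properties. The constants in (a) and (b) depend only on $d$.*

*(a) If $x\in E_\alpha$, then $c\mathcal M_x\subset E_\alpha-E_\alpha\subset\mathcal M_x$. Each cell meets at most $C$ others.*

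*(b) In affine coordinates in which $E_\alpha=\mathbb B_1$, we have $\|\chi_\alpha\|_{C^3}\le C$, and $\chi_\alpha\ge c$ on $\mathbb B_{1/2}$.*

*(c) For $1\le\varrho\le C_1R$, at most $C(\varepsilon^{-1}\varrho^{-5}+\varrho^3)^d$ cells meet $\{\varrho\le\langle x\rangle\le2\varrho\}$. Here $C$ may also depend on $\kappa$ and $C_1$.*

*Proof.* On $x+\mathcal M_x$, the function $\varphi$ exceeds its tangent plane at $x$ by an amount between $0$ and $\kappa^2s(x)^2$. So if $z-x$ and $v$ lie in $\frac12\mathcal M_x$, then $\Delta_z(v)\le2\kappa^2s(x)^2$. Since $\Delta_z$ is convex and $|z-x|\le1$, it follows that $c_0\mathcal M_x\subset\mathcal M_z$ for some $c_0=c_0(d)\le1$. If moreover $z-x\in\frac{c_0}2\mathcal M_x$, then $x-z\in\frac12\mathcal M_z$, and so $c_0\mathcal M_z\subset\mathcal M_x$ as well.

Let $\mathcal E_x$ be the inscribed John ellipsoid of $\mathcal M_x$, scaled by $c_0/2$. There is $C_0\ge1$ such that $\mathcal E_z\subset C_0\mathcal E_x$ whenever $x+\mathcal E_x$ meets $z+\mathcal E_z$. Choose a maximal disjoint family of *cores* $x_\alpha+\mathcal E_{x_\alpha}/(4C_0)$, and put $E_\alpha=x_\alpha+\mathcal E_{x_\alpha}$. By maximality, the sets $x_\alpha+\frac12\mathcal E_{x_\alpha}$ cover $\mathbb R^d$. Comparing volumes of disjoint cores bounds the number of neighbors. Transplant a fixed bump function to each cell and divide by the sum of these bumps. This proves (a) and (b).

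For (c), the cells in question lie in $\Omega=\{\varrho/2\le\langle x\rangle\le3\varrho\}$. Since their cores are disjoint, their number is at most $C\int_\Omega|\mathcal M_x|^{-1}dx$. Put $h=\kappa\varepsilon(\varrho/2)^6\le C$ and $\tilde\varphi=\varphi+5h^2\varrho^2|x|^2$, and define $\tilde\Delta$ and $\tilde D$ from $\tilde\varphi$. For $x\in\Omega$, the inequality $\tilde\Delta_x(v)\le h^2$ implies $v\in\mathcal M_x$.

Let $Y_x=\{y:\tilde D(x,y)\le h^2\}$ and $y_0=\nabla\tilde\varphi(x)$. Suppose that $|v^{\mathrm T}(y-y_0)|\le h^2/2$ on the convex body $Y_x$. Convexity of $\tilde D(x,\cdot)$ along rays from $y_0$ then gives
$$\tilde\varphi(x\pm v)-\tilde\varphi(x)\mp y_0^{\mathrm T}v=\sup_y\big[\pm v^{\mathrm T}(y-y_0)-\tilde D(x,y)\big]\le h^2/2,$$
so $v\in\mathcal M_x$. John's theorem applied to $Y_x$ now yields $|\mathcal M_x||Y_x|\ge ch^{2d}$.

It remains to bound $\int_\Omega|Y_x|\,dx$. Given $z=x+y$, let $\hat x$ solve $\hat x+\nabla\tilde\varphi(\hat x)=z$. Adding the tangent inequalities for $\tilde\varphi$ at $\hat x$ and for $\tilde\varphi^*$ at $z-\hat x$ gives $\tilde D(x,y)\ge|x-\hat x|^2$. Hence, if $x\in\Omega$ and $y\in Y_x$, then $x$ lies in a ball of radius $h$ determined by $z$. Also $|z|\le C(\varrho+h^2\varrho^3)$ by Lemma 1. Thus $\int_\Omega|Y_x|\,dx\le Ch^d(\varrho+h^2\varrho^3)^d$, and the number of cells is at most $C(\varrho/h+h\varrho^3)^d$. ∎

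We can now state the main result.

**Theorem 2.** *For every instance of Problem 1 that satisfies Assumption 1 and has $d\ge1$, there is a constant $C$ such that*
$$J^\star\le J_K\le J^\star+CK^{-4/d}\qquad\text{for all }K\ge rt .$$

*Proof.* Since $J_K\le J_{\rm LP}$, it suffices to treat large $K$. By Proposition 1, it is enough to construct, for every small $\varepsilon$, a $C\varepsilon^{-d}$-affine coupling $\pi$ of $\rho_0$ and $\rho_1$ with $\int D\,d\pi\le C\varepsilon^4$.

*Step 0: cells and charts.* Apply Lemma 4 to $\varphi$ to get source cells $(E_\alpha,\chi_\alpha)$, and to $\varphi^*$ to get target cells $(E_\beta',\chi_\beta')$. A cell that contains $x$ has diameter at most $1/\langle x\rangle$. So by (1) and Lemma 4(b), the measures $\chi_\alpha\rho_0$ and $\chi'_\beta\rho_1$ are $C$-tame. Summing Lemma 4(c) over dyadic shells gives the following count on each side.

**(N)** At most $C\varepsilon^{-d}$ cells meet $\mathbb B_{CR}$. At most $C\varepsilon^{-d/2}$ cells meet $\mathbb B_{CR}\setminus\mathbb B_{cR}$.

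Call $x$ *regular* if $\delta(x)\le\delta_0$. We choose $\delta_0=\delta_0(d)<1$ so that, at a regular point, Lemma 3 applies to $\nabla\Psi_x$, and on $\mathbb B_1$ we have $|\nabla\Psi_x(\xi)-\xi|\le\frac1{100}$ and $\frac12I\preceq\nabla^2\Psi_x\preceq2I$. The same Hessian bounds then hold for $\Psi_x^*$ on $\mathbb B_{0.9}$. Consequently, in the chart at a regular point $x$,
$$D\le Cs(x)^2|\eta-\nabla\Psi_x(\xi)|^2\qquad\text{for }\xi,\eta\in\mathbb B_{3/4}.\tag{7}$$

In this chart, the bodies $\mathcal M$ of the points of $\mathbb B_{1/2}$ lie between $\mathbb B_{c\kappa}$ and $\mathbb B_{C\kappa}$ when $\kappa$ is small. This holds on both sides, with $c,C$ independent of $\kappa$. It follows from the Hessian bounds, from $\|G_x\|,\|G'_x\|\le1/\langle x\rangle$, and from $\langle Tx\rangle\asymp\langle x\rangle$. By Lemma 4(a), we can therefore fix $\kappa$, independently of $\varepsilon$, so that the following holds.

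**(G)** In the chart at a regular point, every source or target cell that meets $\mathbb B_{1/2}$ has diameter at most $\frac1{50}$ and semi-axes at least $c$. In particular, there are at most $C$ such cells.

*Step 1: flat cells.* Call a source cell *flat* if it meets $\mathbb B_{1/8}$ in the chart at some regular point $z$. We may choose $z$ with $\delta(z)\le\min_{E_\alpha}\delta$. Indeed, if the cell contains a regular point we take a minimizer of $\delta$ on the cell, and otherwise any admissible $z$ will do.

By (G), (4) and Lemma 4(b), Lemma 3 applies in this chart to the normalization of $\chi_\alpha\rho_0$. By (7), it gives a $C$-affine coupling of $\chi_\alpha\rho_0$ and $T_\#(\chi_\alpha\rho_0)$ on which $D$ has integral at most $C\int s^2\delta^2\chi_\alpha\,d\rho_0$.

Let $\pi_{\rm fl}$ be the sum of these couplings, and let $\chi=\sum_{\text{flat}}\chi_\alpha$. The marginals of $\pi_{\rm fl}$ are $\chi\rho_0$ and $(\chi\circ T^{-1})\rho_1$, and Proposition 3 gives
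$$\int D\,d\pi_{\rm fl}\le C\varepsilon^4 .\tag{8}$$
Regular points satisfy $\varepsilon\langle x\rangle^7\le1$, so both marginals are supported in $\mathbb B_{C\varepsilon^{-1/7}}$.

*Step 2: tails.* Take $\omega(g)=\min\{1,(|g|/R-1)_+\}$ in (5). The first marginal of $\pi^\omega$ has density $\sum_i\Pr(i\mid x)\,\omega(S_i^{-1}x)$ relative to $\rho_0$. This function vanishes on $\mathbb B_{cR}$, equals $1$ outside $\mathbb B_{CR}$, and has gradient at most $C\langle x\rangle$. The same holds for the second marginal.

Let $\pi_1=\pi_{\rm fl}+\pi^\omega$, with marginals $a_0\rho_0$ and $a_1\rho_1$. For small $\varepsilon$, the marginals of the two summands have disjoint supports, so $0\le a_0,a_1\le1$.

Moreover, $a_0$ and $a_1$ are $C$-Lipschitz on each source and target cell, respectively, in its unit-ball coordinates. For the tail parts this follows from the gradient bound. For the flat parts, a cell on which $\chi$, respectively $\chi\circ T^{-1}$, is not identically zero lies in $\mathbb B_{1/3}$ of the chart at a regular point. In that chart, $\chi$ is $C$-Lipschitz on $\mathbb B_{1/2}$ by (G), and $T$ is bi-Lipschitz.

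*Step 3: the remaining mass.* Put
$$m_\alpha=\int(1-a_0)\chi_\alpha\,d\rho_0,\qquad m_\beta'=\int(1-a_1)\chi_\beta'\,d\rho_1,$$
and call a cell *active* if this number is positive. Active cells lie in $\mathbb B_{CR}$. Since $\chi=1$ on $\mathbb B_{1/8}$ in the chart at a regular point, (G) shows that no active source cell contains a regular point. Likewise, no active target cell contains the image of a regular point. By Lemma 1 and Proposition 3,
$$\sum_{\text{active}}\int s^2\chi_\alpha\,d\rho_0+\sum_{\text{active}}\int s^2\chi'_\beta\,d\rho_1\le C\int_{\{\delta>\delta_0\}}s^2d\rho_0\le C\varepsilon^4.\tag{9}$$

Let $\bar D_{\alpha\beta}$ be the maximum of $D$ on $E_\alpha\times E'_\beta$. Let $\lambda$ be a basic optimal solution of the transportation LP on the active cells, with costs $\bar D_{\alpha\beta}$ and marginals $m,m'$. By (N), it has at most $C\varepsilon^{-d}$ nonzero entries. We claim that
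$$\sum\lambda_{\alpha\beta}\bar D_{\alpha\beta}\le C\varepsilon^4 .\tag{10}$$

The four nonnegative numbers $D(x\pm v,Tx\pm w)$ sum to $2\Delta_x(v)+2\Delta^*_{Tx}(w)$, where $\Delta^*$ is the second difference of $\varphi^*$. So by Lemma 4(a), $\bar D_{\alpha\beta}\le Cs(x)^2$ whenever $x\in E_\alpha$ and $Tx\in E'_\beta$. For arbitrary active cells, $\bar D_{\alpha\beta}\le CR^2$.

For a small $c'>0$, we have $a_0(x)=\chi(x)=a_1(Tx)$ on $\mathbb B_{c'R}$. Couple $(1-a_0)\rho_0$ to $(1-a_1)\rho_1$ by $T$ on this ball, and arbitrarily on the rest, which has mass at most $Ce^{-cR^2}$. Call this coupling $\pi_2$. The numbers $\int\chi_\alpha(x)\chi'_\beta(y)\,d\pi_2$ are feasible for the LP. By (9), their cost is at most $C\varepsilon^4+CR^2e^{-cR^2}$. This proves (10).

*Step 4: exact marginals.* Let $\pi_{\alpha\beta}$ couple the normalizations of $\chi_\alpha\rho_0$ and $\chi_\beta'\rho_1$ as in Lemma 2. Extend $\lambda$ by zero, and draw $(\alpha,\beta,x',y')$ from the probability measure
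$$\chi_\alpha(x')\chi'_\beta(y')\,\pi_1(dx',dy')+\lambda_{\alpha\beta}\,\pi_{\alpha\beta}(dx',dy').$$
Let $n_\alpha=\int\chi_\alpha d\rho_0$. On the event that the first label is $\alpha$, the point $x'$ has the unnormalized law $(a_0+m_\alpha/n_\alpha)\chi_\alpha\rho_0$. This measure has mass $n_\alpha$ and is $C$-tame by Step 2.

If $\alpha$ is inactive, this measure equals $\chi_\alpha\rho_0$, and we put $x=x'$. If $\alpha$ is active, we couple it to $\chi_\alpha\rho_0$ by Lemma 2 and draw $x$ given $(\alpha,x')$ accordingly. Define $y$ from $(\beta,y')$ in the same way. Then $x\in E_\alpha$, $y\in E'_\beta$, and
$$x\sim\sum_\alpha\chi_\alpha\rho_0=\rho_0,\qquad y\sim\sum_\beta\chi'_\beta\rho_1=\rho_1 .$$
Let $\pi$ be the law of $(x,y)$.

*Step 5: number of maps and cost.* Each link of the chain $x\to x'\to y'\to y$ is an invertible affine map. We distinguish three origins of $(x',y')$.

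- *A term $\lambda_{\alpha\beta}\pi_{\alpha\beta}$.* There are at most $C\varepsilon^{-d}$ such terms, and each produces at most $C$ maps. Their cost is bounded by (10).
- *The tail $\pi^\omega$.* By (N), at most $C\varepsilon^{-d/2}$ active cells occur on each side. This gives at most $rt(1+C\varepsilon^{-d/2})^2$ maps. Since $|x-x'|,|y-y'|\le1$, the cost is at most $Ce^{-cR^2}$.
- *The coupling of a flat cell.* There are at most $C\varepsilon^{-d}$ flat cells. By (G), each involves at most $C$ labels, and hence at most $C$ maps. If both labels are inactive, then $(x,y)=(x',y')$ and the cost is covered by (8). Otherwise (7) gives $D(x,y)\le C\min\{s(x),s(y)\}^2$, and the cost is covered by (9).

Thus $\pi$ is $C\varepsilon^{-d}$-affine and $\int D\,d\pi\le C\varepsilon^4$. ∎

**Remark 1.** The policies of Theorems 1 and 2 have the prescribed mixtures as their exact initial and terminal laws. Unlike in [1], the intermediate state laws need not be Gaussian mixtures. The number $K$ counts affine laws and does not measure the work needed to evaluate the probabilities $\gamma_\ell$.

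## V. Lower Bounds and Examples

### A. Sharpness of the Exponent

The criterion for $J_{\rm LP}=J^\star$ in part (a) below is the analogue, for our dynamics, of the rigidity result in [9]. Our additions are the lower bounds, which hold for all of $\Pi_K$.

**Theorem 3.** *Fix a system and a cost that satisfy Assumption 1 and have $d\ge1$.*

*(a) If $T$ is affine, then $J_{\rm LP}=J^\star$. Otherwise $J_K\ge J^\star+cK^{-4}$ for all $K$.*

*(b) There are mixtures with $r=1$ and $t=2^d$ for which $J_K\ge J^\star+cK^{-4/d}$ for all $K$.*

*Proof.* Suppose that $T$ is affine. Finite Gaussian mixtures are identifiable [23]. So the weights have a coupling supported on pairs $(i,j)$ for which $T$ maps the $i$th component of $\rho_0$ to the $j$th component of $\rho_1$. The affine maps $F_i(x,g)\mapsto F'_j(Tx,g)$ from Proposition 1 steer these components with $D=0$. Hence $J_{\rm LP}=J^\star$.

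For the lower bounds, suppose that a closed cube $\Omega$ and an exponent $\nu>0$ satisfy
$$|\{x\in\Omega:|Tx-Ax-v|\le\tau\}|\le C\tau^\nu\tag{11}$$
for all $A\in\mathbb R^{d\times d}$, $v\in\mathbb R^d$ and $\tau>0$. Complete $x=P_0x_0$ to linear coordinates $(x,x^\perp)$. Under a policy in $\Pi_K$, and for fixed $x^\perp$, the point $y=P_1x_N$ is one of $K$ affine functions of $x$. With $\tau=cK^{-1/\nu}$, all of them are farther than $\tau$ from $Tx$ on at least half of $\Omega$.

The density of $x_0$ is bounded below on $\Omega\times\{|x^\perp|\le1\}$. Also $D(x,y)\ge c\min\{1,|y-Tx|^2\}$ for $x\in\Omega$, because $\varphi^*$ is locally strongly convex. Proposition 1 gives $J_K-J^\star\ge cK^{-2/\nu}$.

If $T$ is not affine, some component of $T$ has a nonvanishing second derivative along an edge direction of some small cube. A function $f$ on an interval with $|f''|\ge c$ satisfies $|\{|f|\le\tau\}|\le C\sqrt\tau$. So (11) holds with $\nu=\frac12$, which proves (a).

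For (b), take $\rho_0=\mathcal N(0,I_d)$, and let $\rho_1$ be the product of $d$ copies of $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. Complete both to $\mathbb R^n$ by independent standard Gaussian coordinates. Then $T$ applies one smooth nonaffine function $f$ to each coordinate. Choose a closed interval $I$ on which $|f''|\ge c$, and let $\Omega=I^d$.

Let $\psi\ge\mathbf 1_{\mathbb B_1}$ be a Schwartz function whose Fourier transform is supported in a ball $\mathbb B_C$. The left side of (11) is at most
$$\int_\Omega\psi\Big(\frac{Tx-Ax-v}\tau\Big)dx\le C\int_{\mathbb B_C}\prod_{k=1}^d\Big|\int_Ie^{\mathrm i(\zeta_kf(z)-(A^{\mathrm T}\zeta)_kz)/\tau}dz\Big|\,d\zeta .$$
By van der Corput's lemma [24, Chapter VIII], an integral $\int_Ie^{\mathrm i\phi}$ with $|\phi''|\ge\sigma$ has modulus at most $C\sigma^{-1/2}$. So the $k$th factor is at most $C(\tau/|\zeta_k|)^{1/2}$, uniformly in $A$. The product is integrable over $\mathbb B_C$, and (11) holds with $\nu=d/2$. ∎

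In particular, when $d=1$, every instance satisfies either $J_{\rm LP}=J^\star$ or $J_K-J^\star\asymp K^{-4}$ for $K\ge rt$.

### B. A Scalar Integrator

Let $x_1=x_0+u_0$ and $J=u_0^2$. We steer $\mathcal N(0,1)$ to $\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$, with $a>0$. The policy of [1] applies $u_0=\pm a$, so $J_{\rm LP}=a^2$.

By Talagrand's inequality [25], $J^\star$ is at most twice the relative entropy of the target with respect to $\mathcal N(0,1)$. This entropy is at most the $\chi^2$ divergence, which equals $\cosh(a^2)-1$. Hence $J^\star=O(a^4)$, and $J_{\rm LP}/J^\star\to\infty$ as $a\to0$. For each fixed $a$, Theorems 2 and 3 give $J_K-J^\star\asymp K^{-4}$ for $K\ge2$.

## VI. Conclusion

For noise-free controllable linear systems, a random choice among $K$ affine laws can steer one nondegenerate Gaussian mixture exactly to another with excess cost $O(K^{-4/d})$ over the global optimum. This exponent cannot be improved in the worst case. An explicit linear program attains $O(K^{-2/d}\log K)$. We have not given an efficient algorithm that attains the optimal exponent, and we have not tracked how the constants depend on the dimension and the mixtures. These questions, and the extension to process noise, are left for future work.
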